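# The Price of Generality in Subspace Cluster Detection: Sharp Constants on Random Multi-attributed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace cluster of a multi-attributed network consists of $k$ nodes that obey a topological constraint, together with $s$ of the $p$ attributes. Generic algorithms such as `SG-Pursuit` search for a high-scoring cluster while touching the constraint only through head and tail projections. We ask how much of the optimal score this generality gives up.

We answer the question for the elevated mean score on Gaussian null data with $1\ll s\ll p$. The best fraction of the optimum that a generic algorithm can guarantee is exactly $(\sqrt5-1)/2\approx0.618$. One projection attains it, and exponentially many projections do no better. An online algorithm that knows the constraint can guarantee exactly $\sqrt3/2\approx0.866$. For every constraint, we also determine the optimum and the best online score, and prove that Lipschitz algorithms cannot exceed the latter. For connected clusters covering a fixed fraction of a grid, this threshold is approached in linear time and lies strictly below the optimum.

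## 1 Introduction

An anomaly in an attributed network usually involves only some of the attributes, so nodes and attributes must be selected together. Chen, Zhou, Alim and Zhao [1] proposed `SG-Pursuit` for this task. It is *generic*: any topological constraint can be plugged in through its head and tail projections [2].

Their guarantee does not compare the score found with the best score of a cluster. It assumes restricted strong concavity, which they verify for the regularized Fisher statistic when $\|W\|\le1$, and in that case $x=y=0$ is a maximizer. On worst-case data the problem contains bipartite densest subgraph. We therefore study the null model of [1], in which all attribute values are independent Gaussians. The score that an algorithm reaches in this model is also the level its findings must exceed to be significant.

Related work falls into two categories.

**Large average submatrices** are the case with no constraint. For square submatrices the optimum is known [3]. Gamarnik and Li [4] attain a fraction $2\sqrt2/3$ of it, and Bhamidi, Gamarnik and Gong [5] prove this optimal within a class of online algorithms.

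**Algorithmic thresholds in disordered systems** are known for the continuous random energy model [6], for spin glasses [7, 8, 9] and for projection pursuit [10].

For our question these results have two limitations. 1) **Each treats a specific feasible set**, such as a sphere, a cube or all $k$-subsets. None covers connected subgraphs or an arbitrary constraint. 2) **None measures the cost of accessing the constraint through projections.**

Our contributions are as follows.

- **The optimal generic guarantee.** It is $(\sqrt5-1)/2$. The impossibility result is unconditional and allows unlimited computation between projections.
- **The exact threshold for every constraint.** The optimum is a Gaussian quantile. The best online score is the value of a control problem with bounded drift, and the same value bounds all Lipschitz algorithms.
- **A sharp universal ratio.** This value is always at least $\sqrt3/2$ of the optimum.
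- **Applications.** We extend the optimality of $2\sqrt2/3$ to Lipschitz algorithms. For connected clusters on a grid we give a linear-time algorithm and prove a strict gap.

Section 2 presents the algorithms and theorems, Section 3 the applications, and Section 4 the conclusions. The longer proofs are in the appendices.

## 2 Methods

### 2.1 Problem Formulation

Let $\mathbb M$ be any nonempty family of $k$-subsets of the $n$ nodes. Let $W\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,1)$ entries, with columns $w_1,\dots,w_p$. For $S\in\mathbb M$ and a set $R$ of $s$ attributes, put $x_S=1_S/\sqrt k$, $y_R=1_R/\sqrt s$ and
$$f(S,R)=x_S^\top Wy_R .$$
On indicator vectors this is, up to scale and an additive constant, both the elevated mean and the Fisher statistic of [1]. Write $g$ for a standard Gaussian vector in $\mathbb R^n$, and define
$$F(z)=\max_{S\in\mathbb M}\langle x_S,z\rangle,\qquad \omega=\mathbb EF(g),\qquad \lambda=\sqrt{2s\log(p/s)},\qquad \Lambda=\omega+\lambda .$$
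The function $F$ is convex, positively homogeneous and 1-Lipschitz. Let $\mathrm{OPT}=\mathbb E\max f$.

Throughout, $s\to\infty$ and $p/s\to\infty$, and error terms are uniform in $n$, $k$ and $\mathbb M$. We ignore integer rounding. We often use $s=o(\lambda^2)$ and $\binom p{\beta s}\le e^{\beta\lambda^2/2+s}$ for $\beta\le1$. Optimizing one side only, and Gaussian concentration with a union bound, give
$$\max\{\omega,(1-o(1))\lambda\}\le\mathrm{OPT}\le\omega+(1+o(1))\lambda .\tag{1}$$
Likewise, $\max_{|R|\le s}F(\pm W1_R/\sqrt s)$ has $L^2$ norm $O(\Lambda)$. Events of probability $o(1)$ therefore contribute $o(\Lambda)$ to expected scores.

### 2.2 Head and Tail Projections and Classes of Algorithms

An exact head or tail projection of $v$ returns a set $S\in\mathbb M$ maximizing $\sum_{i\in S}v_i^2$. All feasible sets have the same size, so this is the same as maximizing $\langle x_S,z\rangle$ for an arbitrary $z$.

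- A **generic** algorithm sees $W$, accesses $\mathbb M$ only through exact projections, and returns a feasible pair $(S,R)$.
- An **online** algorithm knows $\mathbb M$, reads the attributes one at a time, and accepts or rejects each irrevocably.
- A **stable** algorithm knows $\mathbb M$ and is overlap-concentrated, in a weak form of the notion in [8]. This means that $\operatorname{Var}(|R(W)\cap R(W')|/s)\to0$, uniformly over Gaussian pairs $W,W'$ with entrywise correlation $t\in[0,1]$.

Online and stable algorithms are given the best $S$ for their $R$ at no cost. By the Gaussian Poincaré inequality, an algorithm is stable whenever $\mathbb E\|1_R-\mathcal A(W)\|^2=o(s)$ for a map $\mathcal A$ that is $o(\sqrt s)$-Lipschitz in the Frobenius norm.

### 2.3 Algorithm Details

Let $\phi=(\sqrt5-1)/2$, so that $1-\phi^2=\phi$.

**Algorithm 1 (`Golden-Pursuit`).**

1. Let $R_0$ be the first $\phi^2s$ attributes.
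2. With one projection, find $S$ maximizing $\langle x_S,\sum_{j\in R_0}w_j\rangle$.
3. Complete $R_0$ with the $\phi s$ other attributes that have the largest $\langle x_S,w_j\rangle$.

The second algorithm uses its choice of attributes to steer their sum. Let $B$ be a standard Brownian motion in $\mathbb R^n$, and define
$$\mathrm{ALG}=\sup\Big\{\mathbb EF\Big(B_1+\int_0^1u_t\,dt\Big):\ u\text{ adapted},\ \|u_t\|\le\lambda\Big\}.\tag{2}$$
A *staged control* is a sequence $u_1,\dots,u_L$ with $\|u_i\|\le\lambda$, where $u_i$ depends on independent Gaussian vectors $g_1,\dots,g_{i-1}$ and on private randomness. Its value is $\mathbb EF(\sum_i(g_i/\sqrt L+u_i/L))$. Let $\tau$ satisfy $\Pr(\mathcal N(0,1)\ge\tau)=2s/p$.

**Algorithm 2 (`Steered-Pursuit`).** Given a staged control, do the following for $i=1,\dots,L$.

1. Compute $u_i$ and a unit vector $e$ with $u_i=\|u_i\|e$.
2. Read the next $p/L$ attributes. Accept the first $\|u_i\|s/(\lambda L)$ that satisfy $\langle w_j,e\rangle\ge\tau$. Complete a quota of $s/L$ with the last attributes of the batch, whatever their values.
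3. Let $g_i$ be $\sqrt{L/s}$ times the sum of the columns just accepted, with its component along $e$ replaced by a fresh $\mathcal N(0,1)$ variable.

### 2.4 Theoretical Analysis

Define $Q$ by $\Pr(F(g)\ge Q)=e^{-\lambda^2/2}$.

**Theorem 2.1.** *For every constraint, $\mathrm{OPT}=Q+o(\lambda)$.*

*Proof.* See Appendix A. ∎

**Theorem 2.2.**

*(a) For every constraint, Algorithm 1 scores at least $(\phi-o(1))\max f$ with probability $1-o(1)$.*

*(b) For every $\epsilon>0$ there are $c>0$ and a random constraint on $n=O(p^4)$ nodes, with a tie-breaking rule for its projections, with the following property. Every generic algorithm that makes at most $e^{c\lambda^2}$ projections scores at most $(\phi+\epsilon)\max f$ with probability $1-o(1)$.*

*Proof.* (a) The attributes in $R_0$ contribute $\phi\omega+O_P(1)$. The other values $\langle x_S,w_j\rangle$ are independent standard Gaussians, so Step 3 contributes $(\phi-o_P(1))\lambda$. Now use (1) and the concentration of $\max f$.

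(b) See Appendix B. ∎

The budget $e^{c\lambda^2}$ is superpolynomial in the input size. It is optimal up to the constant $c$, because $\binom ps$ projections solve the problem exactly.

**Theorem 2.3.** *For every constraint, Algorithm 2 with a suitable control has expected score at least $\mathrm{ALG}-o(\Lambda)$. Every online algorithm and every stable algorithm has expected score at most $\mathrm{ALG}+o(\Lambda)$.*

*Proof.* See Appendix C. ∎

**Theorem 2.4.** *For every constraint, $\mathrm{ALG}\ge(\sqrt3/2-o(1))\,\mathrm{OPT}$. The constant is best possible.*

*Proof.* See Appendix D for the inequality and Theorem 3.1(a) for sharpness. ∎

**Remark (Connections to existing methods).** Algorithm 2 descends from the incremental procedure of [4], and the use of stochastic control follows [7]. The online bound uses a block argument like that of [6]. The stable bound adapts the uniform concentration method of Subag [11] and Huang and Sellke [9], combined with Gordon's comparison [12]. Appendix D splits entropy along a path, as Föllmer's drift does [13]. Hiding part of a feasible set from an oracle is a classical device [14].

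## 3 Example Applications

In a complete network every node set is connected, so the problem is that of finding a large average submatrix.

**Theorem 3.1.** *Let $\mathbb M$ consist of all $k$-subsets.*

*(a) If $k=1$ and $n=e^{\lambda^2}$, then $\mathrm{OPT}\sim\sqrt3\,\lambda$ and $\mathrm{ALG}\sim\frac32\lambda$.*

*(b) If $k=s$ and $n=p$, then $\mathrm{OPT}\sim\sqrt2\,\lambda$ and $\mathrm{ALG}\sim\frac43\lambda$.*

*Proof.* See Appendix E. ∎

Thus no stable algorithm beats the ratio $2\sqrt2/3$ of [4], for any $1\ll k\ll n$. Neither does an algorithm that selects columns online and rows afterwards.

The second application is anomalous connected cluster detection on a spatial network.

**Theorem 3.2.** *Let $\mathbb M$ consist of the connected $k$-subsets of a square grid. Suppose $k/n\to\kappa\in(0,1)$ and $\lambda^2/n\to\ell\in(0,\infty)$.*

*(a) For every $\epsilon>0$, an online algorithm running in time $O(np)$ returns a feasible pair with expected score at least $(1-\epsilon)\mathrm{ALG}$, for large $n$.*

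*(b) There is $c=c(\kappa,\ell)>0$ such that $\mathrm{ALG}\le(1-c)\mathrm{OPT}$ for large $n$.*

*Proof.* See Appendix F. ∎

## 4 Conclusions

On null data, generic pursuit can guarantee 61.8% of the best subspace cluster score, and online pursuit adapted to the constraint can guarantee 86.6%. Both constants are sharp.

The impossibility results concern the stated classes of algorithms, and the constraint in Theorem 2.2(b) is constructed for the purpose. We do not know how to compute a near-optimal control efficiently for connected clusters on an arbitrary network. That question and the regime $s\asymp p$ are left for future work.

## A Proof of Theorem 2.1

For large $\lambda$, the event $F(g)\le Q$ has probability at least $\Pr(\mathcal N(0,1)\le\lambda-1)$. Gaussian isoperimetry gives
$$\Pr(F(g)>Q+1+r)\le e^{-(\lambda+r)^2/2}\qquad(r\ge0).\tag{3}$$
A union bound over $R$ yields $\mathrm{OPT}\le Q+O(\sqrt s)$.

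For the lower bound, fix $\epsilon\in(0,1)$ and let $A_R$ be the event $F(Wy_R)\ge Q$. For $I\subseteq R$ with $|I|=ts$, let $E_I$ be the event
$$\Pr(A_R\mid W1_I)>e^{-(1-t)\lambda^2/2+\epsilon\lambda^2}.$$
It is empty for $t\in\{0,1\}$, and Markov's inequality gives $\Pr(E_I)\le e^{-(t+2\epsilon)\lambda^2/2}$.

The vectors $W1_I$ and $W1_R$ have correlation $\sqrt t$. Apply Hölder's inequality, and then hypercontractivity from $L^{1+t/\epsilon}$ to $L^{1/\epsilon}$:
$$\Pr(A_R\cap E_I)\le\Pr(A_R)^{1-\epsilon}\Pr(E_I)^{\epsilon/(t+\epsilon)}\le\Pr(A_R)\,e^{-\epsilon^2\lambda^2/4}.$$

Let $N$ count the sets $R$ for which $A_R$ holds and none of the $2^s$ events $E_I$ holds. Then $\mathbb EN\ge\frac12\binom pse^{-\lambda^2/2}$. For the second moment, condition on the columns of $R$ and use the failure of $E_{R\cap R'}$. With $R,R'$ independent and uniform, this gives
$$\frac{\mathbb EN^2}{(\mathbb EN)^2}\le4e^{\epsilon\lambda^2}\,\mathbb E(p/s)^{|R\cap R'|}\le4e^{\epsilon\lambda^2}2^s .$$
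Hence $\Pr(\max f\ge Q)\ge e^{-2\epsilon\lambda^2}$. Since $\max f$ is 1-Lipschitz in $W$, we get $\mathrm{OPT}\ge Q-2\sqrt\epsilon\,\lambda$. ∎

## B Proof of Theorem 2.2(b)

We use Kolmogorov's converse inequality [15, Lemma 8.1]. Let $X$ be a sum of independent centered variables bounded by $\rho$, with $\operatorname{Var}X=\sigma^2$. For each $\eta>0$,
$$\Pr(X>r\sigma)\ge e^{-(1+\eta)r^2/2}$$
whenever $r$ is large enough and $r\rho/\sigma$ is small enough, both in terms of $\eta$ only.

**The constraint.** Fix $\epsilon<1/10$. It suffices to prove the ratio $\phi+O(\epsilon)$ with an absolute implied constant. All other constants may depend on $\epsilon$. Put
$$m=\lceil\epsilon^{-2}\rceil,\qquad k=p^4,\qquad K=2\phi^2\lambda^2,\qquad d=C_0\lambda^2,$$
where $C_0\ge2$ is chosen in Lemma B.1.

Divide $n=mk$ nodes into $k$ groups of size $m$. A *word* $a\in[m]^k$ is the cluster that takes node $a_i$ from group $i$. Let $\mu$ be the uniform law on words, and write $z(a)=\sum_iz_i(a_i)$. The family $\mathbb M$ has two independent parts.

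- **Visible words.** Draw $e^K$ independent *centers* from $\mu$. Include every word within Hamming distance $d$ of a center.
- **Hidden words.** Draw $a^*\sim\mu$, and put each group in a set $J$ independently with probability $\epsilon$. Include $e^{(1-6\epsilon)K/\epsilon}$ words that equal $a^*$ outside $J$ and are independent and uniform on $J$.

Write $x_\nu=\mathbb E_{a\sim\nu}x_a$, so that $\|x_\mu\|\le\epsilon$. With probability $1-o(1)$,
$$\|W\|\le(1+o(1))\sqrt n,\qquad\max_{i,j}|W_{ij}|=O(\sqrt{\log p}),\qquad\max_Rx_\mu^\top Wy_R\le2\epsilon\lambda .\tag{4}$$
In that case one letter contributes $o(\lambda^{-2})$ to any score. Changing $O(\lambda^2)$ letters thus changes a score by $o(1)$.

**The optimum is large.** Choose the best $R$ for the nodes of $a^*$ outside $J$. They contribute $(\sqrt{1-\epsilon}-o_P(1))\lambda$. This $R$ is independent of the rows of $W$ in the groups of $J$. Given $W$, $a^*$ and $J$, the contribution of those groups to a hidden word has mean $O_P(1)$ and variance $\epsilon(1-1/m)+o_P(1)$. By Kolmogorov's inequality, the best hidden word gains $(1-O(\epsilon))\sqrt{2K}$ there. Hence, with probability $1-o(1)$,
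$$\max f\ge(1-O(\epsilon))(1+2\phi)\lambda .$$
Let $\mathcal G$ be the set of words with $\max_Rf(a,R)>(1+\phi^2+10\epsilon)\lambda$. Since $1+\phi^2=\phi(1+2\phi)$, it remains to show that the output lies within distance $d$ of a center outside $\mathcal G$.

**Reductions.** Fix $W$ satisfying (4) and the algorithm's random bits. A final query at $1_S$ lets us assume that the output is an answer of the oracle. The oracle breaks ties by perturbing each query, independently of $\mathbb M$, so that all words receive distinct values and strict inequalities are preserved.

Let $\hat z(a)$ be the maximum of $z$ within distance $d$ of $a$. Let $\mathcal U$ be the event that every set $\{\hat z\ge v\}$ of measure at least $e^{-K+c\lambda^2}$ contains two centers.

There are at most $e^{\mathrm{poly}(n)}$ such sets, because the order of the words under $z$ is determined by an arrangement of $m^{2k}$ hyperplanes in $\mathbb R^n$. Each set fails with probability at most $\exp(-e^{c\lambda^2}/4)$. Since $\lambda^2/\log p\to\infty$, we have $\Pr(\mathcal U)=1-o(1)$.

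**No hidden word is returned.** Run the algorithm with the visible words alone. Its queries are then independent of the hidden words. For small $c$, the event $\mathcal U$, Lemma B.1 and a union bound show that adding the hidden words changes no answer, with probability $1-o(1)$.

**No center in $\mathcal G$ is used.** Fix a center $a$ and also run the algorithm with that center deleted. The queries of this run are independent of $a$. The two runs agree until $a$ first supplies an answer. At that query $z$, we have $a\in E=\{\hat z\ge v\}$, where $v$ is the best value of $\hat z$ among the other centers.

On $\mathcal U$ we have $\mu(\hat z>v)<e^{-K+c\lambda^2}$. The set $\{\hat z=v\}$ lies in one Hamming ball of radius $d$, whose measure is negligible. So $\mu(E)\le2e^{-K+c\lambda^2}$, and this last condition does not involve $a$. Sum Lemma B.2 over centers and queries. The probability that $\mathcal U$ holds and a center in $\mathcal G$ is used is at most
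$$e^K\cdot2e^{c\lambda^2}\big(3e^{-K+c\lambda^2-\epsilon^2\lambda^2/5}+e^{-d}\big).$$
This is $o(1)$ for $c<\epsilon^2/10$. ∎

**Lemma B.1.** *For each perturbed query $z$ there is $v$ such that $\mu(\hat z\ge v)\ge e^{-(1-\epsilon)K}$, while with probability $1-e^{-\Omega(\lambda^2)}$ all hidden words have $z(a)<v$.*

*Proof.* Center $z$ within each group. Let $T$ be the $d$ groups in which $z$ has the largest range, and let $\rho>0$ be the smallest of these ranges. Put $M=\sum_{i\in T}\max z_i$. Under $\mu$, the sum $X=\sum_{i\notin T}z_i(a_i)$ has centered terms bounded by $\rho$. Let $\sigma^2$ be its variance.

For a constant $C_1$,
$$\mu\big(X\ge(1-\epsilon)\sigma\sqrt{2K}-C_1K\rho\big)\ge e^{-(1-\epsilon)K}.$$
If $\rho\sqrt K/\sigma$ is small, this is Kolmogorov's inequality. Otherwise the threshold is below $-2\sigma$ for large $C_1$, and Chebyshev's inequality applies. Let $v$ be $M$ plus this threshold. Since $\hat z\ge M+X$, the first claim follows.

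By the Chernoff and Bernstein inequalities, the following all hold with probability $1-e^{-\Omega(\lambda^2)}$.

- The word $a^*$ takes the minimum of $z_i$ in at least $d/(4m)$ groups of $T\setminus J$.
- Its letters outside $T\cup J$ contribute at most $\epsilon\sigma\sqrt{2K}+K\rho$.
- The groups of $J\setminus T$ have total variance $\sigma_J^2\le(1+\epsilon)\epsilon\sigma^2+O(K\rho^2)$.
- On $J\setminus T$, every hidden word contributes at most $\sigma_J\sqrt{2r}+r\rho$, where $r=(1-5\epsilon)K/\epsilon$.

Since $(1+\epsilon)(1-5\epsilon)\le(1-2\epsilon)^2$, every hidden word satisfies
$$z(a)\le M-\frac{d\rho}{4m}+(1-\epsilon)\sigma\sqrt{2K}+C_2K\rho .$$
Neither $C_1$ nor $C_2$ depends on $C_0$. The right side is therefore less than $v$ for large $C_0$. ∎

**Lemma B.2.** *Under (4), every set $E=\{\hat z\ge v\}$ satisfies*
$$\mu(E\cap\mathcal G)\le e^{-\epsilon^2\lambda^2/5}\big(\mu(E)+e^{-K}\big)+e^{-d}.$$

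*Proof.* **Part 1: product laws.** Let $\nu$ be a product law on words. Suppose its relative entropy with respect to $\mu$ is at most $K$ after $4md$ groups are discarded. We claim that $\nu(\mathcal G)\le e^{-\epsilon^2\lambda^2/4}$.

By Pinsker's inequality, $|m\nu_i(\cdot)-1|\le\epsilon$ in all but $O(\lambda^2)$ groups. Resample the exceptional and discarded groups uniformly. This changes scores by $o(1)$.

Now use $(1+r)\log(1+r)-r\ge r^2/(2+2\epsilon)$ for $|r|\le\epsilon$. It gives $n\|x_\nu-x_\mu\|^2\le2(1+\epsilon)K$. Thus $\vartheta=W^\top(x_\nu-x_\mu)$ has norm at most $(1+\epsilon)2\phi\lambda$. The set $D=\{j:|\vartheta_j|>\epsilon\lambda/\sqrt s\}$ has at most $2s/\epsilon^2$ elements.

For $|I|=\beta s\le s$, let $\xi_I=(x_a-x_\nu)^\top W1_I/\sqrt s$. This is a sum of independent centered terms of size $o(\lambda^{-2})$, with variance at most $(1+2\epsilon)\beta$. Apply Bernstein's inequality, with union bounds over the $2^{|D|}$ subsets of $D$ and the $\binom p{\beta s}$ sets of each size. Except with probability $e^{-\epsilon^2\lambda^2/4}$,
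$$\xi_I\le\epsilon\lambda\ \text{ for all }I\subseteq D,\qquad\xi_I\le(\beta+3\epsilon)\lambda\ \text{ for all }I .$$
For any $R$ with $|R\cap D|=bs$, split $R$ along $D$. We obtain
$$f(a,R)\le(2\phi\sqrt b+1-b+9\epsilon)\lambda\le(1+\phi^2+9\epsilon)\lambda,$$
which proves the claim.

**Part 2: reduction to a half-space.** Let $T$ be the $4md$ groups of largest range. Except with probability $e^{-d}$, a uniform word takes the minimum in at least $d$ of them. The best $d$ changes can then all be made inside $T$. Given such a value of $a_T$, the set $E$ is a half-space $E_0=\{\sum_{i\notin T}z_i(a_i)\ge v'\}$. Let $\mu_0$ be the conditional law. It suffices to show that
$$\mu_0(E_0\cap\mathcal G)\le e^{-h-\epsilon^2\lambda^2/5},\qquad h=\min\{K,-\log\mu_0(E_0)\}.$$

**Part 3: tilting.** For any product law $\nu$ with $a_T$ fixed, the variable $\psi=\log(d\nu/d\mu_0)$ satisfies $\operatorname{Var}_\nu\psi=O(\mathbb E_\nu\psi)$. This holds group by group, since $r\log^2r=O(r\log r-r+1)$ on $[0,m]$. So if $\mathbb E_\nu\psi\le K$, then $|\psi-\mathbb E_\nu\psi|\le C_3\lambda$ with $\nu$-probability at least $1/2$.

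If $h\le(C_3+1)\lambda$, apply Part 1 to $\mu_0$. Otherwise, assume $E_0\ne\emptyset$ and choose $\zeta>0$ so that $\nu\propto e^{\zeta z}\mu_0$ has
$$\mathbb E_\nu\psi=h-(C_3+1)\lambda .$$
This is possible because the relative entropy tends to at least $-\log\mu_0(E_0)$ as $\zeta\to\infty$.

The half-space $\{\psi\ge\mathbb E_\nu\psi-C_3\lambda\}$ has $\mu_0$-measure at least $\frac12e^{\lambda-h}>\mu_0(E_0)$. It has the same normal as $E_0$, so it contains $E_0$. Hence $\mu_0(E_0\cap\mathcal G)\le e^{-h+O(\lambda)}\nu(\mathcal G)$, and Part 1 completes the proof. ∎

## C Proof of Theorem 2.3

We use one observation repeatedly. If $u_t$ in (2) may depend on $B$ up to time $t+\delta$, the supremum grows by at most $\delta\lambda$. Indeed, delaying the control by $\delta$ makes it adapted and moves the endpoint by at most $\delta\lambda$.

### C.1 Algorithm 2

Take a near-optimal control in (2). Set $u_1=0$, and let $u_{i+1}$ be its average over the $i$-th interval of length $1/L$. Treat the Brownian bridges within the intervals as private randomness. This staged control loses at most $\lambda/L$.

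Acceptance in stage $i$ depends only on components along $e$. Hence $g_i$ is exactly standard Gaussian given the past. With probability $1-o(1)$, enough columns pass the threshold. Also $\tau\sqrt s\sim\lambda$, and the overshoots have bounded mean. Therefore
$$\mathbb E\Big\|Wy_R-\sum_i\big(g_i/\sqrt L+u_i/L\big)\Big\|=o(\lambda).$$
Let $L\to\infty$ slowly.

### C.2 Online algorithms

Given $\sigma_1,\dots,\sigma_L\ge0$ with $\sum\sigma_i^2\le1$, define
$$V_L=F,\qquad V_{i-1}(z)=\mathbb E\sup_{\|h\|\le\lambda\sigma_i^2}V_i(z+\sigma_ig+h).$$

**Lemma C.1.** *We have $V_0(0)\le\mathrm{ALG}+\lambda\max_i\sigma_i^2$. Moreover, for all $z$ and all $r\ge0$,*
$$\Pr\big(V_i(z+\sigma_ig)>V_{i-1}(z)+1+r\big)\le e^{-(\lambda^2\sigma_i^2+r^2)/2}.$$
*This probability is zero if $\sigma_i=0$.*

*Proof.* Deliver the $i$-th shift $h$ during a time interval of length $\sigma_i^2$. This requires a lookahead of at most $\max\sigma_i^2$. Any leftover noise only helps, by convexity. This proves the first claim.

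The supremum defining $V_{i-1}(z)$ is a 1-Lipschitz function of $g$. It is therefore at most $V_{i-1}(z)+1$ on a set of measure at least $1/2$. Within distance $\lambda\sigma_i+r$ of that set, $V_i(z+\sigma_ig)\le V_{i-1}(z)+1+r$. Apply isoperimetry. ∎

Take $\sigma_i^2=1/L$, and split the accepted attributes into $L$ consecutive blocks. When block $i-1$ is completed, the unread columns are still independent Gaussians. There are at most $e^{\lambda^2/(2L)+s}$ candidates for block $i$. Lemma C.1 with $r=2\sqrt s$ and a union bound give
$$F(Wy_R)\le V_0(0)+L(1+2\sqrt s)$$
with probability at least $1-Le^{-s}$. Let $L\to\infty$ slowly.

### C.3 Stable algorithms

Fix $L\ge2$ and $0<\epsilon<1/(3L)$, and let $\eta>0$ be a further parameter. Call a random quantity *small* if it tends to zero in probability when first $s,p/s\to\infty$ and then $\eta\to0$.

**Value functions.** For $b\in[0,1]$, let
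$$U_i(z,b)=\sup\ \mathbb EF\Big(z+B_1-B_{i/L}+\int_{1-b}^1u_t\,dt\Big).$$
Here $\|u_t\|\le\lambda$, and $u_t$ may depend on the increments of $B$ between times $i/L$ and $t+2/L$.

The function $U_i$ is convex and 1-Lipschitz in $z$. It is nondecreasing and $\lambda$-Lipschitz in $b$. Also,
$$U_i(z+z',b)\le U_i(z,b)+F(z'),\qquad U_L(z,0)=F(z),\qquad U_0(0,1)\le\mathrm{ALG}+2\lambda/L .$$
If $b\le1-(i-1)/L$, the control sees the increment on $[i/L,(i+1)/L]$ before it starts. It can then deliver a shift $h$ during $[1-b,1-b+a]$. Hence
$$U_i(z,b)\ge\mathbb E\sup_{0\le a\le b,\ \|h\|\le\lambda a}U_{i+1}\big(z+g/\sqrt L+h,\ b-a\big).\tag{5}$$

**Revealing the input gradually.** Let $W(t)$ be a matrix Brownian motion with $W(1)=W$. Put $y(t)=\mathbb E[y_R\mid W(t)]$ and $\chi(t)=\mathbb E\|y(t)\|^2$. The function $\chi$ is continuous and nondecreasing, with $\chi(1)=1$. Choose $0=t_0<\dots<t_L=1$ with $t_i\chi(t_i)=i/L$. Write $y_i=y(t_i)$, and let $\mathcal F_i$ be the history up to time $t_i$.

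Let $y,y'$ be the values of $y_R$ on two independent continuations from time $t_i$, and let $\Sigma_i=\operatorname{Cov}(y\mid\mathcal F_i)$. Then
$$\|y_i\|^2=\mathbb E[\langle y,y'\rangle\mid\mathcal F_i],\qquad\operatorname{tr}\Sigma_i^2\le\operatorname{Var}(\langle y,y'\rangle\mid\mathcal F_i).$$
Stability therefore implies
$$\|y_i\|^2=\chi(t_i)+o_P(1),\qquad\mathbb E\|\operatorname{Cov}(y_{i+1}\mid\mathcal F_i)\|\le\mathbb E\|\Sigma_i\|=o(1).\tag{6}$$

Let $m_{ij}=\Pr(j\in R\mid\mathcal F_i)$, so that $\sum_jm_{ij}=s$. By pigeonhole, some $\theta\in\{\eta,\eta^2,\dots,\eta^{\lceil L/\eta\rceil}\}$ satisfies
$$\sum_{i=1}^L\mathbb E\sum_jm_{ij}\,1\{\eta\theta\le m_{ij}<\theta\}\le\eta s .$$
Define
$$D_i=\{j:\ m_{i'j}\ge\theta\text{ for some }1\le i'\le i\},\qquad b_i=\frac1s\sum_{j\notin D_i}m_{ij}.$$
Then $|D_i|\le Ls/\theta$, $b_0=1$ and $b_L=0$.

Fix an integer $M\ge\sqrt{L/\eta}/\theta$. Obtain $\bar y_i$ by restricting $y_i$ to $D_i$ and rounding down to multiples of $1/(M\sqrt s)$. Then $\bar y_0=0$ and $\bar y_L=y_R$. The choice of $\theta$ gives
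$$\mathbb E\|y_i-\bar y_i\|^2\le3\eta\theta\qquad(i\ge1).\tag{7}$$
Put $Z_i=W(t_i)\bar y_i$. We show that, for sufficiently small $\eta$,
$$\mathbb EU_{i+1}(Z_{i+1},b_{i+1})\le\mathbb EU_i(Z_i,b_i)+O(\epsilon\Lambda).\tag{8}$$
Summing over $i$, and letting $\epsilon\to0$ and then $L\to\infty$, proves the theorem.

**Properties of one step.** Write $\bar y_{i+1}=(1+\alpha)\bar y_i+\delta$ with $\delta\perp\bar y_i$, taking $\alpha=0$ if $\bar y_i=0$. Let $a(\delta)=\|\delta1_{D_i^c}\|_1/\sqrt s$. From (6) and (7) we get the following.

1. Both $\alpha$ and $t_{i+1}\|\bar y_i+\delta\|^2-t_i\|\bar y_i\|^2-1/L$ are small. For $\alpha$, use $\chi(t_i)\ge1/L$ when $i\ge1$.
2. We have $b_i\le1-\|\bar y_i\|^2\le1-i/L+\text{small}$.
3. We have $a(\delta)+b_{i+1}\le\|y_{i+1}1_{D_i^c}\|_1/\sqrt s$. The right side is at most 1 and equals $b_i-\langle1_{D_i},y_{i+1}-y_i\rangle/\sqrt s=b_i+\text{small}$.
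4. For $i\ge1$, $\mathbb E\|\mathbb E[\delta\delta^\top\mid\mathcal F_i]\|\le18\eta\theta+o(1)$. So this norm is at most $\beta^2:=\sqrt\eta\,\theta$, except with small probability.

Let $b=\min\{1,\epsilon\lceil b_i/\epsilon\rceil+\epsilon\}$, and call $(D_i,\bar y_i,b)$ the *state*. By property 2 we may restrict to states with $b\le1-(i-1)/L$. There are eventually at most $e^{L\lambda^2/\theta}$ states.

**A fixed state.** Fix $(D,\bar y,b)$ and condition on $z=W(t_i)\bar y$. Put $\sigma^2=1/L+\epsilon^2$. For $\delta\perp\bar y$, define
$$\Delta(\delta)=\big(\sqrt{t_i}\,\delta,\ \sqrt{t_{i+1}-t_i}\,(\bar y+\delta)\big)\in\mathbb R^{2p}.$$
Its squared norm is $t_{i+1}\|\bar y+\delta\|^2-t_i\|\bar y\|^2$. Let $\mathcal D$ be the set of $\delta\perp\bar y$ with $\|\Delta(\delta)\|\le\sigma$ and $a(\delta)\le b$. If $\mathcal D$ is nonempty, it contains 0.

Jointly in $\delta$, the vectors $W(t_{i+1})(\bar y+\delta)$ are distributed as $z+G\Delta(\delta)$, with $G$ a standard Gaussian matrix.

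Let $\gamma\in\mathbb R^{2p}$ be standard Gaussian. To bound $\langle\gamma,\Delta\rangle$, use Cauchy–Schwarz on the coordinates in $D$. Elsewhere, merge the two halves of $\gamma$ into one Gaussian vector and truncate it at $\sqrt{2\log(p/s)}$. Uniformly over $\mathcal D$, this gives
$$\langle\gamma,\Delta(\delta)\rangle\le\lambda a(\delta)+\xi,\qquad\xi\ge0,\qquad\mathbb E\xi\le\sigma\big(\sqrt{2|D|}+\sqrt s\big)=o(\lambda).$$

Write $U_{i+1}(\cdot,b-a)$ as a supremum of affine functions with slopes $\|x\|\le1$. With $\gamma_0\sim\mathcal N(0,1)$, compare the processes
$$\langle x,G\Delta\rangle+\sigma\|x\|\gamma_0\qquad\text{and}\qquad\sigma\langle x,g\rangle+\|x\|\langle\gamma,\Delta\rangle .$$
Their variances agree. The first covariance exceeds the second by
$$(\|x\|\|x'\|-\langle x,x'\rangle)(\sigma^2-\langle\Delta,\Delta'\rangle)\ge0 .$$
The Sudakov–Fernique inequality allows common deterministic offsets, so the first process has the smaller expected supremum. Remove $\gamma_0$ by Jensen's inequality, write $\sigma g$ as $g'/\sqrt L+\epsilon g''$, and apply (5). We obtain
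$$\mathbb E\Big[\sup_{\delta\in\mathcal D}U_{i+1}\big(W(t_{i+1})(\bar y+\delta),\,b-a(\delta)\big)\ \Big|\ z\Big]\le U_i(z,b)+\epsilon\omega+o(\lambda).\tag{9}$$

**All states at once.** Let $W'=W(t_{i+1})-W(t_i)$, and define
$$\Xi=\sup_{\delta(\cdot)}\ \mathbb E_{W'}\,U_{i+1}\big((W(t_i)+W')(\bar y+\delta(W')),\ b-a(\delta(W'))\big).$$
The supremum is over maps into $\mathcal D$ with $\|\mathbb E\delta\delta^\top\|\le\beta^2$. For $i=0$ we drop this last condition, and $\Xi$ is deterministic.

The right side of (9) bounds $\mathbb E[\Xi\mid z]$. For $i\ge1$, any matrix $\Gamma$ satisfies $\mathbb E\|\Gamma\delta\|\le\beta\|\Gamma\|_F$. So, given $z$, the function $\Xi$ is $\beta$-Lipschitz in $W(t_i)$. Gaussian concentration now gives
$$\mathbb E\max_{\text{states}}\big(\Xi-\mathbb E[\Xi\mid z]\big)_+=O\big(\beta\sqrt{L\lambda^2/\theta}\big)=O\big(\eta^{1/4}\sqrt L\,\lambda\big).$$

Given $\mathcal F_i$, the actual increment $\delta$ is a function of $W'$. Replace it by 0 whenever it lies outside $\mathcal D$. By properties 1, 3 and 4, the following hold except with small probability: no replacement occurs, the resulting map is admissible, and $b_{i+1}\le b-a(\delta)$.

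The exceptional events and the term $F(\alpha W(t_{i+1})\bar y_i)$ contribute at most $\epsilon\Lambda$, by the $L^2$ bound of Section 2.1 and convexity. Finally, $U_i(Z_i,b)\le U_i(Z_i,b_i)+2\epsilon\lambda$. This proves (8). ∎

## D Proof of Theorem 2.4

We condition a Gaussian random walk on reaching the optimum and measure how much entropy each step uses. We then rescale the steps so that bounded drift can pay for them.

Fix $L>4$. Let $g_1,\dots,g_L$ be independent standard Gaussian vectors and put $\bar g=\sum g_i/\sqrt L$. Let $\nu$ be their law conditioned on $A=\{F(\bar g)\ge Q\}$. Define
$$\ell_i=\log\frac{\Pr(A\mid g_1,\dots,g_i)}{\Pr(A\mid g_1,\dots,g_{i-1})}.$$
Under $\nu$, the vector $g_i$ has conditional density $e^{\ell_i}$ with respect to Gaussian measure, and $\sum\ell_i=\lambda^2/2$.

Since $\nu(\ell_i<-\lambda)\le e^{-\lambda}$, the integers $h_i=\lfloor(\ell_i-L\lambda)_+\rfloor$ satisfy
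$$\sum_ih_i\le\lambda^2/2,\qquad\ell_i\le h_i+L\lambda+1$$
with $\nu$-probability $1-o(1)$.

There are at most $\lambda^{2L}$ such integer vectors $h$. For each of them, apply Lemma D.1 to $\rho_i=\sqrt{2Lh_i}/\lambda$ and set $\sigma_i=a_i/\sqrt L$. Then $\sum\sigma_i^2\le1$, and either $\sigma_i=0$ or $\lambda^2\sigma_i^2/2\ge h_i$.

Apply Lemma C.1 with $r=\lambda^{2/3}$ to the walk $\sum_{j\le i}\sigma_jg_j$. The $\nu$-probability that $\ell_i\le h_i+L\lambda+1$ and step $i$ raises $V$ by more than $1+r$ is at most $e^{L\lambda+1-r^2/2}$. Take a union bound over $h$ and $i$. With $\nu$-probability $1-o(1)$, the coefficients belonging to the realized $h$ satisfy
$$F\Big(\sum_i\sigma_ig_i\Big)\le\mathrm{ALG}+16\lambda/L+o(\lambda).$$

On the other hand, let $x$ attain $F(\bar g)$. The vectors $g_i-\bar g/\sqrt L$ are independent of $\bar g$, so their inner products with $x$ are $O_P(1)$ under $\nu$. Hence
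$$F\Big(\sum_i\sigma_ig_i\Big)\ge\frac QL\sum_ia_i-O_P(1)\ge\frac{\sqrt3}2\sqrt{1-4/L}\;Q-O_P(1).$$
Let $L\to\infty$, and use Theorem 2.1 and (1). ∎

**Lemma D.1.** *Let $\rho_i\ge0$ satisfy $\frac1L\sum\rho_i^2\le1$. There are $a_i\in[0,4]$, each either zero or at least $\rho_i$, such that*
$$\frac1L\sum a_i^2\le1,\qquad\frac1L\sum a_i\ge\frac{\sqrt3}2\sqrt{1-4/L}.$$

*Proof.* For $c>0$, put $a_i=\max\{\rho_i,c\}$ if $\rho_i<2c$, and $a_i=0$ if $\rho_i>2c$. Allow either value at equality.

Increase $c$ from 0 to 2, switching on tied indices one at a time. The mean of $a_i^2$ rises from 0 to more than 1, with jumps of size $4c^2/L$. Stop when it lies in $[1-4c^2/L,\,1]$.

Every index satisfies
$$a_i\ge\frac{a_i^2}{2c}+\frac c2-\frac{\rho_i^2}{8c}.$$
This is immediate when $a_i\in\{0,c\}$. When $a_i=\rho_i\in[c,2c]$, it is equivalent to $(3\rho_i-2c)(\rho_i-2c)\le0$. Averaging and using the AM–GM inequality,
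$$\frac1L\sum a_i\ge\frac3{8c}+\frac c2\Big(1-\frac4L\Big)\ge\frac{\sqrt3}2\sqrt{1-4/L}.\qquad∎$$

## E Proof of Theorem 3.1

Put $\omega_0=\sqrt{2k\log(n/k)}$. This equals $\sqrt2\lambda$ in (a) and $\lambda$ in (b).

We have $Q\sim\sqrt{\omega_0^2+\lambda^2}$. The upper bound is a union bound over $S$. For the lower bound on $\Pr(F(g)\ge v)$, split the nodes into $k$ equal groups and require an entry above $v/\sqrt k$ in each. Theorem 2.1 then gives $\mathrm{OPT}$.

Fix a control in (2), and let $S$ be the final maximizer. Put $m_i(t)=\Pr(i\in S\mid\mathcal F_t)$ and $x_t=m(t)/\sqrt k$. The value of the control is at most
$$\mathbb E\langle x_S,B_1\rangle+\lambda\int_0^1\mathbb E\|x_t\|\,dt .$$

Fix $\theta\in(0,1)$, and let $\tau_i$ be the first time that $m_i\ge\theta$. By Doob's inequality, $\sum_i\Pr(\tau_i\le1)\le k/\theta$. Therefore
$$\mathbb E\sum_{i\in S}\big(B_i(1)-B_i(\tau_i)\big)\le k/\theta .$$
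The reflection principle, applied on intervals of length $\theta$, gives
$$\mathbb E\sup_{t\le1}\Big(B_i(t)-\sqrt{2(t+\theta)\log(n/k)}\Big)_+=O\Big(\frac k{n\theta}\Big).$$
Let $\tau^*$ be $\tau_i$ for a uniform $i\in S$, and put $a(t)=\Pr(\tau^*\le t)$. Up to an error $O(\sqrt\theta\,\lambda)+o(\lambda)$, the last two bounds give
$$\mathbb E\langle x_S,B_1\rangle\le\omega_0\,\mathbb E\sqrt{\tau^*}=\omega_0\int_0^1\frac{1-a(t)}{2\sqrt t}\,dt .$$

**(a)** When $k=1$, we have $\mathbb E\|x_t\|\le a(t)+\sqrt\theta$. Up to the same error, the value is at most
$$\lambda\,\mathbb E\big[\sqrt{2\tau^*}+1-\tau^*\big]\le\tfrac32\lambda .$$
To attain this, choose the leading coordinate at time $1/2$ and push it.

**(b)** In general, $\mathbb E\|x_t\|^2\le a(t)+\theta$. Up to the same error, the value is at most
$$\lambda\int_0^1\Big(\frac{1-a(t)}{2\sqrt t}+\sqrt{a(t)}\Big)dt\le\tfrac43\lambda,$$
because the integrand is largest at $a(t)=t$. To attain this, choose the leader of the $i$-th group at time $i/k$, and always push equally on the nodes chosen so far. The Brownian part and the drift each contribute $(2/3+o(1))\lambda$.

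In both cases, let $\theta\to0$. ∎

## F Proof of Theorem 3.2

### F.1 The algorithm

Fix large $L$ and $r$. Call every $r$-th row and column a *street*, and add the incomplete border cells to the streets. The streets are connected and contain $O(n/r)$ nodes. They enclose $N\sim n/r^2$ congruent cells.

A *pattern* is a subset of a cell each of whose components touches a street. A connected $k$-set meets every cell in a pattern. Conversely, the streets together with any choice of patterns form a connected set.

Consider one cell. Let $v$ be the supremum of
$$\mathbb E\Big\langle1_P,\ \sum_i\big(g_i/\sqrt L+u_i/L\big)\Big\rangle$$
over randomized rules that choose $u_i$ from $g_1,\dots,g_{i-1}$ and finally choose a pattern $P$. The rules must satisfy
$$\mathbb E\|u_i\|^2\le(1+1/r)\ell r^2,\qquad\big|\mathbb E|P|-\kappa r^2\big|\le Cr,$$
for a large constant $C$. This problem does not depend on $n$.

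Restrict a global staged control and its final maximizer to a uniformly random cell. This gives an admissible rule, with the other cells acting as private randomness. The endpoint has norm $O(\sqrt n)$ in $L^2$, so altering $O(n/r)$ nodes changes the expected score by $O(\sqrt{n/r})$. Hence
$$\mathrm{ALG}\le Nv/\sqrt k+\lambda/L+O(\sqrt{n/r}).$$

Conversely, approximate a near-optimal rule in $L^2$ by a finite lookup table, and apply it independently in every cell. By the law of large numbers, the combined controls have norm at most $(1+O(1/r))\lambda$ with probability $1-o(1)$. Rescale them to norm at most $\lambda$ and run Algorithm 2.

With probability $1-o(1)$, the streets and the chosen patterns contain $k\pm O(n/r)$ nodes. Add neighbors, or delete leaves of a spanning tree, to reach size $k$. The expected score is $Nv/\sqrt k$, up to $O(\sqrt{n/r})$ and an arbitrarily small multiple of $\lambda$. The running time is $O(np)$.

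### F.2 The gap

Every third row, together with one column, forms a connected spine adjacent to almost all other nodes. Take a connected part of the spine of size about $\min\{k/2,n/3\}$, and complete it with its best neighbors. This shows that $\omega=\Omega(\sqrt n)$.

Choosing $S$ at time $b$ and then pushing along $x_S$ gives $\mathrm{ALG}\ge\omega\sqrt b+\lambda(1-b)$. Hence $\mathrm{ALG}\ge(1+c_1)\lambda$ for some $c_1>0$.

Let $u$ be within 1 of optimal in (2). Let $x$ be the final maximizer, and put $x_t=\mathbb E[x\mid\mathcal F_t]$. Then $\mathbb E\langle x,B_1\rangle\ge c_1\lambda-1$.

For $\delta\in(0,1/2)$, put $\Delta=\mathbb E\|x_{1-\delta}\|-\mathbb E\|x_\delta\|$. The component of $x_{1-\delta}$ orthogonal to $e=x_\delta/\|x_\delta\|$ has squared norm at most $2(\|x_{1-\delta}\|-\langle x_{1-\delta},e\rangle)$. This bound has mean $2\Delta$. Splitting $B_1$ at times $\delta$ and $1-\delta$ therefore gives
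$$\mathbb E\langle x,B_1\rangle\le2\sqrt{\delta n}+1+\sqrt{2n\Delta}.$$
Since $n=O(\lambda^2)$, a small constant $\delta$ forces $\Delta\ge c_2>0$.

Let $\epsilon=c_2/2$. Multiply $u$ by $1-\epsilon$ on $[0,\delta]$, and add $(\epsilon-\epsilon^2)\lambda\,x_{1-\delta}/\|x_{1-\delta}\|$ on $[1-\delta,1]$. The new control $u'$ is adapted and satisfies $\int_0^1\|u'_t\|^2dt\le\lambda^2$. Testing its endpoint $Z'$ against $x$ gives
$$\mathbb EF(Z')\ge\mathrm{ALG}-1+\delta\lambda(\epsilon\Delta-\epsilon^2)\ge\mathrm{ALG}-1+\delta c_2^2\lambda/4 .$$
By Girsanov's theorem and (3), for every $r\ge0$,
$$\Pr(F(Z')>Q+1+r)\le\Pr\Big(\int_0^1u'\cdot dB>\lambda r\Big)+e^{\lambda^2/2+\lambda r}e^{-(\lambda+r)^2/2}\le2e^{-r^2/2}.$$
Thus $Q\ge\mathrm{ALG}+\Omega(\lambda)$. Since $\mathrm{OPT}=O(\lambda)$ here, Theorem 2.1 completes the proof. ∎
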